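# SEMIDEFINITE LINEAR COMPLEMENTARITY PROBLEMS WITH A CONTINUOUS SOLUTION MAP HAVE AT MOST TWO SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the solution set of a semidefinite linear complementarity problem (SDLCP), posed over the cone of real positive semidefinite $n\times n$ matrices, depends continuously on the right-hand side as this ranges over all solvable instances. Nothing is assumed about the linear transformation $L$. We prove that continuity occurs in exactly two situations. Either every instance has a unique solution, or the solvable right-hand sides form a closed cone carrying two continuous branches of solutions, which meet exactly on its boundary. In both situations the solution set is also continuous under perturbations of $L$ that keep the problem solvable. Conversely, a bound of two on the number of solutions implies continuity, provided that the problems defined by $L^\top$ have finite solution sets, or that the bound holds for all transformations near $L$. For self-adjoint $L$, continuity is therefore equivalent to the absence of an instance with three solutions. Over the nonnegative orthant, by contrast, a Lipschitz solution map can have $2^n$ values.

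**Key words:** Semidefinite linear complementarity problems, inner semicontinuity, asymptotic analysis, García transformations, global folds.

## 1. INTRODUCTION

Let $S^n$ be the space of real symmetric $n\times n$ matrices with the trace inner product, and let $S^n_+$ and $S^n_{++}$ be its positive semidefinite and positive definite cones. A linear transformation $L\in\mathcal L(S^n)$ and a matrix $Q\in S^n$ define the *semidefinite linear complementarity problem*, whose unknown is $X\in S^n$:
$$X\in S^n_+,\qquad Y=L(X)+Q\in S^n_+,\qquad \langle X,Y\rangle=0. \tag{SDLCP}$$
We write $\mathcal S(L,Q)$ for its solution set and $\Phi_L:=\mathcal S(L,\cdot)$ for the solution map. The domain of $\Phi_L$ is the cone $R(L):=\{Q:\mathcal S(L,Q)\ne\emptyset\}$, which contains $S^n_+$. When $L$ is self-adjoint, the solutions are the stationary points over $S^n_+$ of the possibly nonconvex function $\frac12\langle L(X),X\rangle+\langle Q,X\rangle$.

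López, López and Ramírez [13] studied the stability of this problem by asymptotic analysis. They showed that $\mathcal S$ is always outer semicontinuous, that it is upper semicontinuous when $\mathcal S(L,0)=\{0\}$, and that it obeys a Lipschitz estimate when $L$ is strictly monotone. They also gave an example in which inner semicontinuity fails, so that a solution disappears under an arbitrarily small perturbation. This leaves the question of which problems have a solution set that varies continuously.

For the linear complementarity problem (LCP) over $\mathbb R^n_+$, continuity of the solution map was studied by Gowda [10], and constancy of the number of solutions by Stone [18]. A matrix whose LCP is always solvable and has a Lipschitz solution map is a P-matrix [12, 15]. Without solvability everywhere, the number of solutions can be large. For the matrix $-I$ and $q\ge0$, the solutions are the vectors with $x_i\in\{0,q_i\}$. They form a Lipschitz map with $2^n$ values when $q>0$.

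In the semidefinite setting, Balaji, Parthasarathy, Sampangi Raman and Vetrivel [2] proved that a monotone transformation with a Lipschitz solution map is globally uniquely solvable (GUS). The Aubin property is equivalent to strong regularity over polyhedral sets [8], at local minimizers of nonlinear semidefinite programs [7], and, by a theorem of Ma and Sun [14], over all $C^2$-cone reducible sets. These equivalences require solvability for every nearby right-hand side, so they do not apply on the boundary of $R(L)$.

We assume no monotonicity, no Lipschitz estimate and no solvability outside $S^n_+$. Theorem 5.1 shows that if $\Phi_L$ is continuous on $R(L)$, then either $L$ is GUS, or $\Phi_L$ consists of two continuous branches that meet exactly on the boundary of $R(L)$. The second alternative is the pattern of zero, one or two solutions that Ambrosetti and Prodi [1] found for semilinear elliptic equations. It does not occur for García transformations, so in that class continuity is equivalent to GUS. Theorem 5.3 is a converse: a bound of two solutions forces continuity if all solution sets of $L^\top$ are finite, or if the bound persists near $L$.

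The closest earlier result is the index theorem of Ma and Sun [14, Theorem 3.4]. Combined with finiteness of the solution sets, it gives the case $R(L)=S^n$ of our theorem. Their proof uses a descent on the dimension of normal cones, of which our Lemma 3.3 is a semidefinite counterpart. The new results are the case $R(L)\ne S^n$ and the converse.

Section 2 collects the tools. Section 3 studies the problem as part of the right-hand side tends to infinity, and pairs of solutions with a fixed difference. Section 4 derives the restrictions that continuity places on $L$. Section 5 contains the main theorems and some examples.

## 2. PRELIMINARIES

### 2.1. Notation and the normal map

Put $d:=\dim S^n$. For a subspace $B\subseteq\mathbb R^n$, let $P_B$ be the orthogonal projector onto $B$. Let $S^B$ be the space of symmetric matrices with range in $B$, with its cones $S^B_+$ and $S^B_{++}$ (positive definite on $B$). We write $Q_B:=P_BQP_B$ and define the *compression* $L_B\in\mathcal L(S^B)$ by $L_B(X):=(L(X))_B$. Everything said about $S^n$ also applies to $S^B$. An *open family of subspaces* is a nonempty open subset of the Grassmannian of $r$-dimensional subspaces, for some $r\ge1$.

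Write $Z=Z^+-Z^-$ with $Z^\pm\in S^n_+$ and $Z^+Z^-=0$. Up to signs, Robinson's normal map [16] is
$$F(Z)=F_L(Z):=Z^+-L(Z^-).$$
It is Lipschitz, semialgebraic and positively homogeneous, and it is the identity on $S^n_+$. Let $O_r$ be the connected open set of nonsingular matrices with $r$ negative eigenvalues. Let
$$\mathcal M:=\{(Z^-,Z^+):Z\in S^n\}$$
be the set of complementary pairs, and let $\mathcal M^\circ$ be the part where $Z$ is nonsingular.

**Proposition 2.1.**

(a): *The map $Z\mapsto Z^-$ is a bijection from $F^{-1}(Q)$ onto $\mathcal S(L,Q)$, with inverse $X\mapsto L(X)+Q-X$. In particular $R(L)=F(S^n)$.*

(b): *$F$ is real analytic on each $O_r$, with $F'(Z)=\mathrm{Id}-\Omega+L\Omega$. Here $\Omega=\Omega(Z)$ is the self-adjoint operator that, in an orthonormal eigenbasis of $Z$ with eigenvalues $z_i$, multiplies the $(i,j)$ entry by $(z_i^-+z_j^-)/(|z_i|+|z_j|)$.*

(c): *$\mathcal M^\circ$ is a smooth $d$-dimensional manifold, whose tangent space at $p=(Z^-,Z^+)$ is*
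$$T(p)=\{(-\Omega H,H-\Omega H):H\in S^n\}=\{(U,V):(\mathrm{Id}-\Omega)U+\Omega V=0\}.$$
*The operator $F'(Z)$ is invertible if and only if the graph of $L$ meets $T(p)$ only at zero. A matrix $U$ is orthogonal to the range of $F'(Z)$ if and only if $(U,L^\top(U))\in T(p)$.*

(d): *Every linear transformation that maps $S^n_+$ onto itself has the form $X\mapsto AXA^\top$ with $A$ invertible.*

Part (a) is immediate. Part (b) is the divided-difference formula for the derivative of a matrix function [4, Chapter V], and (c) follows from it. For (d), see [17].

For nonsingular $Z$ we set $J(Z):=\det F'(Z)$. The normal map and the Jacobian of $L_B$ are denoted by $F_B$ and $J_B$. A *regular point* is a nonsingular $Z$ with $J(Z)\neq0$. A *regular value* is a matrix all of whose preimages are regular points. Regular values are dense, by Sard's theorem and because $F$ maps the singular matrices to a null set.

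### 2.2. Continuity, degree and semialgebraic sets

The map $\mathcal S$ is outer semicontinuous [13, Theorem 5.11(b)], so continuity reduces to inner semicontinuity. We call $\Phi_L$ *continuous on $R(L)$* if, whenever $Q^k\to Q$ in $R(L)$ and $X\in\mathcal S(L,Q)$, there are $X^k\in\mathcal S(L,Q^k)$ with $X^k\to X$. By Proposition 2.1(a), this says that $F:S^n\to R(L)$ is open for the relative topology of $R(L)$.

We call $\mathcal S$ *jointly continuous along $L$* if the same holds for every $Q\in R(L)$ and every sequence $(L^k,Q^k)\to(L,Q)$ with $Q^k\in R(L^k)$, now with $X^k\in\mathcal S(L^k,Q^k)$.

We use the standard properties of the Brouwer degree (see [9, Chapter 2]). We write $\operatorname{ind}(Z)$ for the local degree of $F$ at a point that is isolated in its fiber. At a regular point it is the sign of $J$. For a proper map with finite fibers from an open subset of $\mathbb R^d$ into a connected open subset, the sum of the indices over a fiber is a constant, the degree. We also need the following theorem.

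**Theorem 2.2** (Černavskiĭ [6], Väisälä [19]). *Let $f$ be a continuous open map with discrete fibers from a connected open subset of $\mathbb R^d$ to $\mathbb R^d$. Then the index of $f$ is everywhere positive or everywhere negative.*

From semialgebraic geometry [5, Chapters 2 and 9] we use these facts:

- Discrete semialgebraic sets are finite, and the finite fibers of a semialgebraic map have bounded cardinality.
- A semialgebraic map with finite fibers preserves dimension.
- A nonempty semialgebraic set $A$ satisfies $\dim(\operatorname{cl}A\setminus A)<\dim A$.
- A closed semialgebraic subset of $\mathbb R^d$ with empty interior is a smooth hypersurface outside a closed semialgebraic subset of dimension at most $d-2$. Removing a subset of the latter kind does not disconnect $\mathbb R^d$.

**Lemma 2.3.** *Suppose that $F$ has finite fibers.*

(a): *$F$ is proper, $R(L)$ is closed, regular points are dense, and $L$ is invertible.*

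(b): *If $\operatorname{ind}(Z)\neq0$ whenever the fiber through $Z$ is not a singleton, then $\mathcal S$ is jointly continuous along $L$.*

*Proof.* (a): The cone $F^{-1}(0)$ is finite, so it equals $\{0\}$. By homogeneity $F$ is proper, and hence has closed range. If $J$ vanished on an open set, the constant rank theorem would give an infinite fiber. Finally, $J=\det L$ on $O_n$.

(b): A solution of nonzero index persists under all small perturbations of $(L,Q)$. Since $\mathcal S(L,0)=\{0\}$, the map $\mathcal S$ is locally bounded and outer semicontinuous at $(L,Q)$ [13, Theorem 5.11(b),(c)]. So if $\mathcal S(L,Q)=\{X\}$, any solutions of problems converging to $(L,Q)$ converge to $X$. ∎

## 3. ASYMPTOTIC ANALYSIS

Throughout this section $L$ is arbitrary.

### 3.1. Compressions as limit problems

For $Z\in S^B$ and $t\ge0$ we have
$$F(Z+tP_{B^\perp})=F(Z)+tP_{B^\perp},\qquad (F(Z))_B=F_B(Z). \tag{3.1}$$
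The next two lemmas show that $L_B$ governs the problem as $t\to+\infty$.

**Lemma 3.1.** *If $Z\in S^B$ is nonsingular on $B$, then $J(Z+tP_{B^\perp})\to J_B(Z)$ as $t\to+\infty$.*

*Proof.* In Proposition 2.1(b), every multiplier involving an eigenvector in $B^\perp$ tends to zero, and the others do not depend on $t$. The limit of $F'(Z+tP_{B^\perp})$ is therefore block triangular with respect to $S^B\oplus(S^B)^\perp$. Its diagonal blocks are $F_B'(Z)$ and the identity. ∎

**Lemma 3.2.** *Let $L_B$ be invertible, and let $\mathcal K\subseteq S^n$ be a compact set such that $-L_B^{-1}(Q_B)\in S^B_{++}$ for all $Q\in\mathcal K$. Then $\mathcal K+tP_{B^\perp}\subseteq\operatorname{int}R(L)$ for all large $t$.*

*Proof.* Use blocks with respect to $B\oplus B^\perp$. For $U\in S^B$, $W\in S^{B^\perp}$, a linear map $C:B\to B^\perp$ and $\varepsilon>0$, put
$$X=\begin{pmatrix}I\\-\varepsilon C\end{pmatrix}U\begin{pmatrix}I\\-\varepsilon C\end{pmatrix}^{\!\top},\qquad Y=\begin{pmatrix}\varepsilon C^\top\\ I\end{pmatrix}(\varepsilon^{-1}I+W)\begin{pmatrix}\varepsilon C^\top\\ I\end{pmatrix}^{\!\top}.$$
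Then $XY=0$. The expression $G(U,C,W,\varepsilon):=Y-\varepsilon^{-1}P_{B^\perp}-L(X)$ is a polynomial in all its arguments, and
$$G(U,C,W,0)=\begin{pmatrix}0&C^\top\\ C&W\end{pmatrix}-L(U).$$
This is a linear isomorphism in $(U,C,W)$, and the preimage of $Q$ has $U=-L_B^{-1}(Q_B)$.

Fix $Q^0\in\mathcal K$. By the implicit function theorem, for $Q$ in an open neighborhood of $Q^0$ and all small $\varepsilon>0$, the equation $G=Q$ has a solution with $U\in S^B_{++}$ and $W$ bounded. Then $(X,Y)\in\mathcal M$ and $Y-L(X)=Q+\varepsilon^{-1}P_{B^\perp}$. Finitely many such neighborhoods cover $\mathcal K$. ∎

Since $F$ is the identity on $S^n_+$, the cone $S^n_{++}$ is a connected component of $F^{-1}(S^n_{++})$. The other components consist of the nonzero solutions for positive definite right-hand sides, and so record the failure of García's condition.

**Lemma 3.3.** *Let $\mathcal U\neq S^n_{++}$ be a component of $F^{-1}(S^n_{++})$. There is an open family $\mathcal B$ of subspaces such that, for every $B\in\mathcal B$:*

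(a): *$L_B$ is invertible and $-L_B^{-1}(S^B_{++})\subseteq S^B_{++}$;*

(b): *$\mathcal U$ contains a regular point at which $J$ has the sign of $\det L_B$.*

*Proof.* Let $r\geq1$ be the least rank of $Z^-$ for $Z\in\mathcal U$. Let $\mathcal B$ consist of the ranges of those $Z^-$ that have rank $r$. This family is open, because $Z$ stays in the open set $\mathcal U$ under conjugation by orthogonal matrices near $I$.

Fix $B\in\mathcal B$, and choose $Z_0\in\mathcal U$ such that $X_0:=Z_0^-$ has range $B$. The set
$$\{Y-X:\ X\in S^B_+,\ Y\in S^{B^\perp}_+,\ Y-L(X)\in S^n_{++}\}$$
is convex, contains $Z_0$ and lies in $F^{-1}(S^n_{++})$. Hence it lies in $\mathcal U$.

Consider the open convex set $\mathcal A:=\{X\in S^B:-L_B(X)\in S^B_{++}\}$, which contains $X_0$. If $X\in\mathcal A\cap S^B_+$, a Schur complement shows that $tP_{B^\perp}-L(X)\in S^n_{++}$ for large $t$. Thus $tP_{B^\perp}-X\in\mathcal U$, and $X$ has rank $r$ by minimality.

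So $\mathcal A$ meets $S^B_{++}$ and misses its boundary, which gives $\mathcal A\subseteq S^B_{++}$. In particular $\mathcal A$ contains no line, so $L_B$ is injective. This proves (a). Part (b) follows from Lemma 3.1, since $J(tP_{B^\perp}-X_0)\to J_B(-X_0)=\det L_B$. ∎

### 3.2. Pairs with a prescribed difference

Two complementary pairs solve the same problem exactly when their difference lies in the graph of $L$. The next lemma moves them, without changing the difference, to a position where their common tangent directions are known. It is needed only for Theorem 5.3.

**Lemma 3.4.** *Let $p_1,p_2\in\mathcal M$ and $\Delta:=p_1-p_2$. The path component of $p_1$ in $\mathcal M\cap(\mathcal M+\Delta)$ contains a nonempty smooth manifold $\mathcal N$, possibly a point, such that every $p\in\mathcal N$ satisfies*
$$p,\ p-\Delta\in\mathcal M^\circ\qquad\text{and}\qquad T_p\mathcal N=T(p)\cap T(p-\Delta).$$

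*Proof.* Write $p_1=(X,Y)$ and $p_2=(X',Y')$. We may move both pairs continuously in $\mathcal M$ as long as $\Delta$ stays fixed. We may also apply a congruence $(X,Y)\mapsto(GXG^\top,G^{-\top}YG^{-1})$, since it is a linear automorphism preserving $\mathcal M$ and $\mathcal M^\circ$.

*Step 1: reaching $\mathcal M^\circ$.* Let $N_0:=\ker X\cap\ker X'$, and add $tP_{N_0}$, $0\le t\le1$, to $Y$ and $Y'$. With the new matrices let $B_0:=\ker Y\cap\ker Y'$, and add $tP_{B_0}$, $0\le t\le1$, to $X$ and $X'$.

The ranges of $X$ and $X'$ now both contain $B_0$, and their sum contains $N_0^\perp$. The ranges of $Y$ and $Y'$ both contain $N_0$, and their sum is $B_0^\perp$. So the four ranks add up to at least $2n$. As the ranks in a complementary pair add up to at most $n$, both pairs lie in $\mathcal M^\circ$.

*Step 2: diagonalization.* Let $B:=\operatorname{range}X=\ker Y$ and $B':=\operatorname{range}X'=\ker Y'$. Regard $X^{-1}$ and $X'^{-1}$ as inner products on $B$ and $B'$. Put $V_0:=B\cap B'$. Let $V_1$ be its $X^{-1}$-orthogonal complement in $B$, and $V_2$ its $X'^{-1}$-orthogonal complement in $B'$.

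The form $Y$ is positive definite on $V_2$ and has $V_1$ in its kernel. The form $Y'$ is positive definite on $V_1$ and has $V_2$ in its kernel. By correcting any complement of $B+B'$ with vectors of $V_1$ and $V_2$, we obtain a complement $V_3$ that is $Y$-orthogonal to $V_2$ and $Y'$-orthogonal to $V_1$.

The spaces $V_0,V_1,V_2,V_3$ carry the pairs of inner products $(X^{-1},X'^{-1})$, $(X^{-1},Y')$, $(X'^{-1},Y)$ and $(Y,Y')$, respectively. Choose in each a basis that is orthogonal for both. After the corresponding congruence the four matrices are diagonal, with entries $x_i,y_i,x_i',y_i'$. The indices split into four sets according to which two entries are positive:
$$I_0:\ x_i,x_i';\qquad I_1:\ x_i,y_i';\qquad I_2:\ x_i',y_i;\qquad I_3:\ y_i,y_i'.$$
After rescaling the basis, the two positive entries at each $i\in I_1\cup I_2$ have a common value $\sigma_i$.

*Step 3: separating $I_0$ from $I_3$.* If $i\in I_0$ and $x_i=x_i'$, lower both entries to zero and then raise $y_i=y_i'$. This moves $i$ to $I_3$. So we may assume $x_i\neq x_i'$ on $I_0$. Now add a large constant to $y_j$ and $y_j'$ for all $j\in I_3$. Then $y_j/y_j'$ is close to $1$, so $x_iy_j'\ne x_i'y_j$ for all $i\in I_0$ and $j\in I_3$.

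*Step 4: the manifold.* By Proposition 2.1(c), $T(p_1)$ is given by the equations
$$(y_i+y_j)U_{ij}+(x_i+x_j)V_{ij}=0\qquad(i\le j),$$
and $T(p_2)$ by their primed versions. Hence $m:=\dim(T(p_1)\cap T(p_2))$ is the number of pairs $i\le j$ with
$$(x_i+x_j)(y_i'+y_j')=(x_i'+x_j')(y_i+y_j).$$
These are the pairs within $I_0$, the pairs within $I_3$, and the pairs with one index in $I_1$, the other in $I_2$, and $\sigma_i=\sigma_j$.

Let $U$, $V$ and $H$ range over the symmetric matrices supported on these three kinds of pairs, respectively. Define
$$\pi(U,V,H):=\big(e^H(X+U)e^H,\ e^{-H}(Y+V)e^{-H}\big).$$
The matrix $H$ anticommutes with $X-X'$ and with $Y-Y'$. Therefore $\pi-\Delta$ is given by the same formula with $X',Y'$ in place of $X,Y$. For small parameters both $\pi$ and $\pi-\Delta$ lie in $\mathcal M^\circ$.

The derivative of $\pi$ at zero is $(U,V,H)\mapsto(U+HX+XH,\ V-HY-YH)$, which is injective. So a small ball is mapped onto an $m$-dimensional manifold $\mathcal N$, and $T_p\mathcal N\subseteq T(p)\cap T(p-\Delta)$. Near $p_1$ the intersection has dimension at most $m$, so equality holds. ∎

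## 4. CONTINUOUS SOLUTION MAPS AND FOLD TRANSFORMATIONS

Recall from [11, 13] that $L$ is:

- a **Q**-transformation if $R(L)=S^n$;
- GUS if $\mathcal S(L,Q)$ is a singleton for every $Q\in S^n$;
- a García transformation if $\mathcal S(L,D)=\{0\}$ for some $D\in S^n_{++}$.

**Definition 4.1.** *We write $L\in\mathbf C$ if $\Phi_L$ is continuous on $R(L)$. We call $L$ a fold transformation if $R(L)$ is closed, $R(L)\neq S^n$, and there are continuous maps $X_1,X_2:R(L)\to S^n_+$ such that, for all $Q\in R(L)$,*
$$\mathcal S(L,Q)=\{X_1(Q),X_2(Q)\},\qquad X_1(Q)=X_2(Q)\iff Q\in\partial R(L).$$

**Proposition 4.2.** *Let $L\in\mathbf C$ and $R:=R(L)$.*

(a): *$F$ has finite fibers, and $R=\operatorname{cl}(\operatorname{int}R)$.*

(b): *$\operatorname{int}R$ is connected.*

(c): *On each component of $F^{-1}(\operatorname{int}R)$, the index is everywhere positive or everywhere negative. In particular, $J$ does not take both signs there.*

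*Proof.* (a): Fibers over regular values are discrete, so they have at most $\nu$ points for some fixed $\nu$. Put $R_1:=R\cap\operatorname{cl}(\operatorname{int}R)$. Suppose that $Q\in R_1$ has $\nu+1$ preimages, and take disjoint open neighborhoods of them. The intersection of their images is a neighborhood of $Q$ in $R$. It therefore has interior points and contains a regular value, which is impossible. So the fibers over $R_1$ are finite.

If the analytic function $J$ is not identically zero on $O_r$, then regular points are dense in $O_r$, and $F(\operatorname{cl}O_r)\subseteq R_1$. Suppose that $J\equiv0$ on some $O_r$, and take the least such $r$. Then $r\ge1$. By Sard's theorem $\dim F(O_r)\le d-1$. As $F(O_r)$ is open in $R$, it is disjoint from $R_1$.

Let $W$ be the set of matrices with $r-1$ negative eigenvalues and a one-dimensional kernel. It has dimension $d-1$ and lies in $\operatorname{cl}O_{r-1}\cap\operatorname{cl}O_r$. Thus $F(W)\subseteq R_1$, and finiteness of the fibers there gives $\dim F(W)=d-1$. But $F(W)\subseteq\operatorname{cl}F(O_r)\setminus F(O_r)$, a set of dimension at most $d-2$. This contradiction shows that $R=R_1$. Lemma 2.3(a) shows that $R$ is closed.

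(b): Choose a closed semialgebraic set $\Gamma\subseteq\partial R$ of dimension at most $d-2$ outside which $\partial R$ is a smooth hypersurface. By (a), near each point of $\partial R\setminus\Gamma$ exactly one side of the hypersurface lies in $R$. So $R\setminus\Gamma$ is a manifold with boundary, and its interior is $\operatorname{int}R$.

This manifold is the image of $S^n\setminus F^{-1}(\Gamma)$, which is connected because $\dim F^{-1}(\Gamma)\le d-2$. The interior of a connected manifold with boundary is connected.

(c): On such a component $F$ is open as a map into $S^n$, so Theorem 2.2 applies. ∎

The next two lemmas use the continuous family of faces of $S^n_+$. They are where the semidefinite problem departs from the LCP.

**Lemma 4.3.** *Let $M\in\mathcal L(S^n)$ be invertible. Suppose that $M_B(S^B_+)=S^B_+$ and $\det(-M_B)>0$ for every $B$ in an open family $\mathcal B$ of subspaces. Then $n\ge2$ and $M(S^n_+)=S^n_+$.*

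*Proof.* Let $r$ be the dimension of the subspaces in $\mathcal B$. If $r=1$, then $M_B$ is a positive scalar and $\det(-M_B)<0$. So $r\geq2$.

Put $W(x):=M(xx^\top)$. By Proposition 2.1(d), $(W(x))_B$ has rank one for $0\ne x\in B\in\mathcal B$. Hence
$$(y^\top W(x)y)(z^\top W(x)z)=(y^\top W(x)z)^2\qquad\text{for all }x,y,z\in B\in\mathcal B. \tag{4.1}$$
We claim that $\operatorname{rank}W(x)\le1$ for all $x\in\mathbb R^n$.

If $r\ge3$, the triples contained in some $B\in\mathcal B$ include an open set. The polynomial identity (4.1) then holds for all $x,y,z$, and the claim follows.

If $r=2$, the same reasoning gives (4.1) with $z=x$, for all $x$ and $y$. Thus $W(x)$ has rank one whenever $x^\top W(x)x\ne0$. Fix $B\in\mathcal B$ and write $M_B(X)=AXA^\top$. Since $\det(-M_B)=-(\det A)^3>0$, the $2\times2$ matrix $A$ is not skew-symmetric. So $x^\top W(x)x=(x^\top Ax)^2$ does not vanish identically on $B$. The polynomial $x^\top W(x)x$ is therefore nonzero on a dense subset of $\mathbb R^n$, and the claim follows by continuity.

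As $M$ is invertible, $W(x)$ has rank exactly one for $x\neq0$. Its trace does not vanish on the connected set $\mathbb R^n\setminus\{0\}$, and it is positive for $x\in B\in\mathcal B$. Hence $M$ induces a continuous injection of the set of extreme rays of $S^n_+$ into itself. That set is a real projective space, so the injection is onto by invariance of domain. Thus $M(S^n_+)=S^n_+$. ∎

**Lemma 4.4.** *If $n\ge2$ and $-L(S^n_+)=S^n_+$, then $L\notin\mathbf C$.*

*Proof.* Write $L(X)=-AXA^\top$. If $x^\top Ax=0$ for some $x\neq0$, then $sxx^\top\in\mathcal S(L,Axx^\top A^\top)$ for all $s\in[0,1]$. Proposition 4.2(a) then gives $L\notin\mathbf C$.

Otherwise, replacing $A$ by $-A$ if necessary, we have $x^\top Ax>0$ for all $x\neq0$. Each $Z\in O_1$ has the form $Y-xx^\top$ with $Y\in S^n_+$ and $\ker Y=\mathbb Rx$. So $F(Z)=Y+Axx^\top A^\top\in S^n_{++}$, and $O_1$ lies in one component of $F^{-1}(\operatorname{int}R(L))$.

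For $B=\mathbb Re_1$ we have $J_B(-e_1e_1^\top)=-a_{11}^2<0$. For $B=\operatorname{span}\{e_1,e_2\}$, Proposition 2.1(b) gives
$$\lim_{\varepsilon\searrow0}J_B(\operatorname{Diag}(-1,\varepsilon))=\det\begin{pmatrix}a_{11}^2&2a_{11}a_{12}\\ a_{11}a_{21}&a_{11}a_{22}+a_{12}a_{21}\end{pmatrix}=a_{11}^2(a_{11}a_{22}-a_{12}a_{21}).$$
This is positive, because a matrix with positive definite symmetric part has positive determinant. By Lemma 3.1, $J$ takes both signs on $O_1$. Proposition 4.2(c) gives $L\notin\mathbf C$. ∎

We can now prove the central fact: over a positive definite right-hand side, only the zero solution can have positive orientation.

**Proposition 4.5.** *If $L\in\mathbf C$, the index is negative on $F^{-1}(S^n_{++})\setminus S^n_{++}$.*

*Proof.* Suppose not. By Proposition 4.2(c), the index is positive on some component $\mathcal U\ne S^n_{++}$ of $F^{-1}(S^n_{++})$. Let $\mathcal B$ be the family given by Lemma 3.3. Then $\det L_B>0$ for all $B\in\mathcal B$.

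Fix $B\in\mathcal B$ and put $M:=-L_B^{-1}$, which maps $S^B_{++}$ into itself. We will show that $M(S^B_+)=S^B_+$. The transformation $-M\in\mathcal L(S^B)$ has normal map and Jacobian
$$\widetilde F(Z)=Z^++M(Z^-)=M(F_B(-Z)),\qquad \widetilde J(Z)=\frac{J_B(-Z)}{\det L_B}. \tag{4.2}$$
Let $\widetilde{\mathcal U}$ be the component of $\widetilde F^{-1}(S^B_{++})$ containing $-P_B$. It differs from $S^B_{++}$, and $\widetilde J(-P_B)=1/\det L_B>0$.

We claim that $\widetilde J$ takes no negative value on $\widetilde{\mathcal U}$. Otherwise there is a path $Z_s$, $0\le s\le1$, in $\widetilde{\mathcal U}$ with $Z_0=-P_B$ and $\widetilde J(Z_1)<0$. Put $Q_s:=F(-Z_s)$. By (3.1) and (4.2),
$$-L_B^{-1}((Q_s)_B)=\widetilde F(Z_s)\in S^B_{++}.$$
By Lemma 3.2 and (3.1), the path $tP_{B^\perp}-Z_s$ lies in $F^{-1}(\operatorname{int}R(L))$ for large $t$. By Lemma 3.1 and (4.2), $J$ has opposite signs at its ends for large $t$. This contradicts Proposition 4.2(c) and proves the claim.

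Now apply Lemma 3.3 to $-M$ and $\widetilde{\mathcal U}$. It gives an open family of subspaces $C\subseteq B$ for which $M_C$ is invertible and $M_C^{-1}(S^C_+)\subseteq S^C_+$. By the claim, $\det(-M_C)>0$. We also have $M_C(S^C_+)\subseteq S^C_+$, because $M$ preserves $S^B_+$. Thus $M_C(S^C_+)=S^C_+$, and Lemma 4.3 yields $M(S^B_+)=S^B_+$.

We have shown that $-L_B(S^B_+)=S^B_+$ and $\det L_B>0$ for every $B\in\mathcal B$. Moreover, $L$ is invertible by Proposition 4.2(a) and Lemma 2.3(a). Lemma 4.3, now applied to $-L$, gives $n\geq2$ and $-L(S^n_+)=S^n_+$. This contradicts Lemma 4.4. ∎

## 5. MAIN RESULTS

### 5.1. Multiplicity results

**Theorem 5.1.** *For every $L\in\mathcal L(S^n)$, these statements are equivalent:*

(a): *$\Phi_L$ is continuous on $R(L)$;*

(b): *$\mathcal S$ is jointly continuous along $L$;*

(c): *$L$ is GUS or a fold transformation.*

*In particular, if one right-hand side has three solutions, then $\Phi_L$ is not continuous on $R(L)$.*

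*Proof.* Clearly (b) implies (a). A fold transformation satisfies (a) by definition, and a GUS transformation satisfies it by Lemma 2.3(b). It remains to derive (b) and (c) from (a).

Put $R:=R(L)$. By Proposition 4.2 and Lemma 2.3(a), $F$ is proper with finite fibers. Let $\mathcal O_1$ and $\mathcal O_2$ be the unions of the components of $F^{-1}(\operatorname{int}R)$ with positive and negative index, respectively. Each restriction $F:\mathcal O_i\to\operatorname{int}R$ is proper. Since $\operatorname{int}R$ is connected, each has a degree.

By Proposition 4.5, the only preimage of $I$ in $\mathcal O_1$ is $I$ itself, which has index $1$. So $F|_{\mathcal O_1}$ has degree $1$. All its indices are positive integers, so each $Q\in\operatorname{int}R$ has exactly one preimage $Z_1(Q)$ in $\mathcal O_1$.

If $R=S^n$, then $F^{-1}(\operatorname{int}R)=S^n$ is connected. Hence $\mathcal O_1=S^n$ and $L$ is GUS.

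Suppose that $R\neq S^n$. Then $F$ has degree zero, so $F|_{\mathcal O_2}$ has degree $-1$. Each $Q\in\operatorname{int}R$ therefore has exactly one preimage $Z_2(Q)$ in $\mathcal O_2$. The maps $Z_1$ and $Z_2$ are continuous on $\operatorname{int}R$ because $F$ is open.

Let $Q\in\partial R$ and $Z\in F^{-1}(Q)$. Since $Q$ is a limit of points outside $R$, we have $\operatorname{ind}(Z)=0$. By Proposition 4.2(a) there are sequences $Q^k\to Q$ in $\operatorname{int}R$; take any one. Let $\mathcal V$ be a small ball around $Z$ whose closure contains no other preimage of $Q$. By (a), for large $k$ the ball contains at least one of $Z_1(Q^k)$ and $Z_2(Q^k)$. These have indices $1$ and $-1$, while the degree of $F$ on $\mathcal V$ at $Q^k$ is zero. So $\mathcal V$ contains both.

It follows that $Z_1(Q^k)\to Z$ and $Z_2(Q^k)\to Z$. In particular $Z$ is the only preimage of $Q$. Define $Z_1(Q)=Z_2(Q):=Z$. Continuity along sequences in $\partial R$ follows from (a), so both extended maps are continuous on $R$. Thus $L$ is a fold transformation, with $X_i:=Z_i^-$.

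This proves (c). In both cases, every point of a fiber that is not a singleton has index $\pm1$. Lemma 2.3(b) gives (b). ∎

**Corollary 5.2.** *Let $L$ be a García transformation or a **Q**-transformation. Then $\Phi_L$ is continuous on $R(L)$ if and only if $L$ is GUS.*

*Proof.* A fold transformation is not a **Q**-transformation. It is not a García transformation either, since every $D\in S^n_{++}$ lies in $\operatorname{int}R(L)$ and so has two solutions. ∎

Copositive transformations, and in particular monotone ones, are García transformations [13, Proposition 4.5]. So in the theorem of [2], monotonicity can be weakened to García's condition, and the Lipschitz property to continuity.

### 5.2. Stability results

We now pass from the number of solutions to continuity.

**Theorem 5.3.** *Suppose that $\mathcal S(L,Q)$ has at most two elements for every $Q\in S^n$. Suppose also that one of these conditions holds:*

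(i): *$\mathcal S(L^\top,Q)$ is finite for every $Q\in S^n$;*

(ii): *$\mathcal S(L',Q)$ has at most two elements for every $Q\in S^n$ and every $L'$ in a neighborhood of $L$.*

*Then $\mathcal S$ is jointly continuous along $L$, and $L$ is GUS or a fold transformation.*

*Proof.* Put
$$\mathcal D:=\{(Z_1,Z_2):Z_1\ne Z_2,\ F(Z_1)=F(Z_2)\}.$$
By Lemma 2.3(b) and Theorem 5.1, it suffices to prove that $\operatorname{ind}(Z_1)\ne0$ on $\mathcal D$. Fix $(Z_1,Z_2)\in\mathcal D$ and write $p_i=(X_i,Y_i):=(Z_i^-,Z_i^+)$. Then $\Delta:=p_1-p_2$ is a nonzero element of the graph of $L$. Let $\mathcal V$ be a ball around $Z_1$ whose closure does not contain $Z_2$.

(i): The index of the first point is locally constant on $\mathcal D$. Indeed, a pair $(Z_1',Z_2')\in\mathcal D$ near $(Z_1,Z_2)$ makes up its whole fiber. So $Z_1'$ is the only point of that fiber in $\mathcal V$, and its index is the degree of $F$ on $\mathcal V$, namely $\operatorname{ind}(Z_1)$.

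Let $\mathcal N$ be given by Lemma 3.4. For $p\in\mathcal N$, the pairs $p$ and $p-\Delta$ define an element $(\widehat Z_1,\widehat Z_2)$ of $\mathcal D$. Both matrices are nonsingular, and this element is joined to $(Z_1,Z_2)$ by a path in $\mathcal D$. We claim that for some $p\in\mathcal N$,
$$\operatorname{range}F'(\widehat Z_1)+\operatorname{range}F'(\widehat Z_2)=S^n. \tag{5.1}$$
Otherwise, Proposition 2.1(c) gives for each $p\in\mathcal N$ a matrix $U\neq0$ with
$$(U,L^\top(U))\in T(p)\cap T(p-\Delta)=T_p\mathcal N.$$
Then the map $(X,Y)\mapsto Y-L^\top(X)$ has a noninjective derivative at every point of $\mathcal N$. By the constant rank theorem it has an infinite fiber in $\mathcal N\subseteq\mathcal M$. Some set $\mathcal S(L^\top,Q)$ is then infinite, contrary to (i).

Near a pair satisfying (5.1), $\mathcal D$ is a $d$-dimensional manifold. Its projection to the first factor is injective, because fibers have at most two points. By invariance of domain, every neighborhood of the pair in $\mathcal D$ projects onto a set with interior points. That set contains a regular point by Lemma 2.3(a), and there the index is $\pm1$. Local constancy gives $\operatorname{ind}(Z_1)=\pm1$.

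(ii): Suppose that $\operatorname{ind}(Z_1)=0$. We have $\langle X_1,Y_2\rangle+\langle X_2,Y_1\rangle>0$, since otherwise the whole segment $[X_1,X_2]$ would consist of solutions. Choose a nonsingular $Z$ close to $Z_1$, and put $p=(X,Y):=(Z^-,Z^+)$.

Differentiating $\langle X,Y\rangle=0$ shows that the functional $(U,V)\mapsto\langle U,Y\rangle+\langle X,V\rangle$ vanishes on $T(p)$. It is negative at $p-p_2$, so $p-p_2\notin T(p)$.

Since $X_1\neq X_2$, a small rank-one correction of $L$ gives a transformation $L'$ whose graph contains $p-p_2$. Among the $d$-dimensional subspaces containing this vector, those that meet $T(p)$ only at zero are dense. After a further small change of $L'$, we may therefore assume that $Z$ is a regular point of $F_{L'}$, while still $F_{L'}(Z)=F_{L'}(Z_2)=:Q'$.

If all these perturbations are small enough, the degree of $F_{L'}$ on $\mathcal V$ at $Q'$ is zero. As $Z$ has index $\pm1$, the ball contains a second preimage of $Q'$. Together with $Z_2$ this makes three solutions, contrary to (ii). ∎

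Combining Theorems 5.1 and 5.3 gives three characterizations of continuity.

**Corollary 5.4.**

(a): *Let $L$ be self-adjoint. Then $L\in\mathbf C$ if and only if $\mathcal S(L,Q)$ has at most two elements for every $Q$.*

(b): *Let $L$ be arbitrary. Then $L$ and $L^\top$ both belong to $\mathbf C$ if and only if $\mathcal S(L,Q)$ and $\mathcal S(L^\top,Q)$ each have at most two elements for every $Q$.*

(c): *An open subset of $\mathcal L(S^n)$ is contained in $\mathbf C$ if and only if $\mathcal S(L,Q)$ has at most two elements for every $L$ in it and every $Q$.*

**Example 5.5.** (1) *Fold transformations exist for every $n$.* Let $C\in S^n_+$ have $\operatorname{tr}C>1$, and suppose that no subfamily of its eigenvalues has sum $1$. Put $L(X):=X-\operatorname{tr}(X)C$, so that $F(Z)=Z+\operatorname{tr}(Z^-)C$. As in the reduction of Berger and Podolak [3], we study $F$ along a family of lines. It maps each line $Z_s=Z+sC$ into itself, through the convex function
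$$g(s):=s+\operatorname{tr}(Z_s^-)\ \ge\ \max\{s,\ s-\operatorname{tr}Z_s\},$$
which tends to $+\infty$ in both directions.

Suppose that $g$ is constant on an interval. Let $P$ project onto the negative eigenspace of $Z_s$ at the midpoint. The function
$$\operatorname{tr}(Z_s^-)+\langle P,Z_s\rangle=\langle I-P,Z_s^-\rangle+\langle P,Z_s^+\rangle$$
is affine and nonnegative on the interval and vanishes at the midpoint, so it vanishes throughout. Then $P$ commutes with each such $Z_s$, and hence with $C$. But now $g'=1-\langle P,C\rangle\neq0$, a contradiction.

So every fiber has at most two points. When it has two, $g$ crosses the level at each, and both persist under changes of $Q$ by the intermediate value theorem. A single point persists within $R(L)$ because $F$ is proper. Hence $L\in\mathbf C$. Since $F$ is not onto, $L$ is a fold transformation.

(2) *Continuity does not imply a Lipschitz estimate, and does not pass to $L^\top$.* In (1), take $n\geq2$ and $C=2e_1e_1^\top$, and let $x:=(e_1+e_2)/\sqrt2$. We have $J(Z)=1-\langle P,C\rangle$, where $P$ projects onto the negative eigenspace of $Z$. Thus $J(I-2xx^\top)=0$. A Lipschitz estimate for $\Phi_L$ on $R(L)$ would bound $F'(Z)^{-1}$ uniformly on the dense set of regular points, which is impossible. Moreover, $sxx^\top\in\mathcal S(L^\top,I-xx^\top)$ for all $s\in[0,1]$, so $L^\top\notin\mathbf C$.

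(3) *Continuity on $\operatorname{int}R(L)$ alone does not give the bound of two.* Let $n=2$, $A:=\operatorname{Diag}(1,-1)$ and $L(X):=-AXA$, so that $R(L)=S^2_+$. Let $Q\in S^2_{++}$. The range $B$ of any solution satisfies $QB=AB$. Conversely, each such $B$ carries exactly one solution. It is $X=0$ if $B=\{0\}$, and otherwise it is given by
$$AXA=QV(V^\top QV)^{-1}V^\top Q,$$
where the columns of $V$ form a basis of $B$. The matrix $Q^{-1}A$ has real eigenvalues of opposite signs, so it has exactly four invariant subspaces, which depend continuously on $Q$. The solutions thus form four continuous branches over $\operatorname{int}R(L)$.

**Remark 5.6.** We do not know whether Theorem 5.3 remains true when neither (i) nor (ii) is assumed. Example 5.5(2) shows that (i) is not necessary for continuity.
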